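# VALUE-AT-RISK GUARANTEES FOR EXACT AND INEXACT SUPPORT VECTOR REGRESSION ON DEPENDENT DATA WITH APPLICATION TO INDEX TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $\nu$-support vector regression ($\nu$-SVR) algorithm fits a tube that leaves out at most a fraction $\nu$ of the training samples, and it is often run on time series. In this paper, we bound the probability of falling outside the tube widened by a margin $\gamma$, when the $m$ training samples come from a stationary series with mixing time $\tau$. In existing margin bounds, the complexity $K\approx\tau R^2/(\gamma^2m)$ appears under a square root, where $R$ is the scale of the regressors. We first prove that, up to logarithmic factors, the probability is at most $\nu+O(\sqrt{\tau\nu/m}+\sqrt{K\Delta/\gamma}+K)$, where $\Delta$ is the *optimization error* of the regressor. The bound is uniform over regressors, levels and margins, and it allows unbounded outputs. Then we show that each of the three terms is necessary, and that the support vector counting bounds for independent samples already fail for one-dependent series. Finally, we derive a guarantee for index tracking with dependent returns.

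## 1. INTRODUCTION

Support vector regression (SVR) is a standard tool for forecasting. Takeda, Gotoh and Sugiyama [1] showed that $\nu$-SVR [2] minimizes the *conditional value-at-risk* (CVaR) [3] of the absolute residuals. Their main theorem [1, Theorem 4] concerns the probability that a new residual exceeds the empirical value-at-risk (VaR) by a margin $\gamma$. For $m$ independent bounded samples, they bound it by $\nu+O(\sqrt{k\ln m/m})$, where $k=R^2/\gamma^2$ and $R$ is the scale of the problem.

For independent samples, margin bounds are now well understood. Building on [4, 5], Larsen and Schalburg [6] obtained the tight uniform bound for halfspaces. Applied to the two sides of the tube, it has the leading term $\sqrt{\nu k\ln(\mathrm e/\nu)/m}$. The rate $k/m$ is known for the hard-margin classifier [7]. Campi and Garatti [8, 9] bound the exceedance probability of SVR by the fraction of samples on or outside the tube, plus $O(m^{-1/2})$. That fraction can be far above $\nu$ in high dimensions, and the argument needs independent samples and an exact solution.

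Less is known for time series. Blocking [10] transfers uniform bounds to mixing series and retains the square root of the complexity [11, 12, 13]. The stability bounds of [14] concern the expected loss, and the results of [15] concern the excess CVaR. Barber and Pananjady [16] obtained the fast rate $\tau/m$ for a tube whose width is calibrated on samples not used for fitting. The jackknife of [17] avoids this split but assumes a stable algorithm, which norm-constrained SVR need not be. The goal of this paper is to obtain a fast rate for SVR itself, fitted and calibrated on the same dependent samples.

We first prove a version of [1, Theorem 4] for $\beta$-mixing series in which the square-root complexity term is scaled by the optimization error. For a solution of $\nu$-SVR, the number of samples needed to guarantee the level $\nu+\varepsilon$, with $\varepsilon\le\nu$, falls from $\tau k\nu/\varepsilon^2$ to $\tau(\nu/\varepsilon^2+k/\varepsilon)$, up to logarithms. To our knowledge, no such bound was available for time series or for inexact solutions.

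We then show that the bound is optimal up to logarithmic factors, and that dependence rules out the route through support vector counting. As an application, we treat the index tracking model of [1].

## 2. SVR AND DEPENDENT SAMPLES

We are given samples $z_i=(\boldsymbol x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i\in M:=\{1,\dots,m\}$. The residual of a linear regressor is
$$f(\boldsymbol w,b;z):=|y-\langle\boldsymbol w,\boldsymbol x\rangle-b|.$$
This section fixes the learning problem and the model of dependence.

### 2.1. SVR and Its Optimization Error

For $\nu\in(0,1)$, the empirical VaR $\alpha_{1-\nu}(\boldsymbol w,b)$ is the smallest $\alpha$ that is exceeded by at most $\nu m$ training residuals. Write $X^+=\max\{X,0\}$. The empirical CVaR is
$$\phi_{1-\nu}(\boldsymbol w,b)=\min_\alpha\Big\{\alpha+\frac1{\nu m}\sum_{i\in M}[f(\boldsymbol w,b;z_i)-\alpha]^+\Big\},\tag{1}$$
and the minimum is attained at the VaR [3]. We study the problem
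$$\min_{\boldsymbol w,b}\ \nu\,\phi_{1-\nu}(\boldsymbol w,b)+\Omega(\boldsymbol w,b),\tag{2}$$
where $\Omega$ is a fixed proper, lower semicontinuous, convex function. We call $(\boldsymbol w,b)$ *feasible* if $\Omega(\boldsymbol w,b)<\infty$. A multiple of $\|\boldsymbol w\|^2$ gives the original $\nu$-SVR [2]. The function that is $0$ for $\|\boldsymbol w\|\le C$ and $\infty$ elsewhere gives the constrained form of [1].

The *optimization error* of a feasible regressor is
$$\Delta_\nu(\boldsymbol w,b):=\nu\,\phi_{1-\nu}(\boldsymbol w,b)+\Omega(\boldsymbol w,b)-(\text{optimal value of (2)}).\tag{3}$$
It is computable from the training samples, and any duality gap bounds it from above.

### 2.2. Mixing Time Series

Let $(z_i)_{i\in\mathbb Z}$ be strictly stationary with marginal distribution $P$. For an integer $\tau\ge1$, the mixing coefficient $\beta(\tau)$ is the total variation distance between the joint law of $((z_i)_{i\le0},(z_i)_{i\ge\tau})$ and the product of the two marginal laws. Here total variation means the largest difference between the probabilities of an event. Independent samples have $\beta(1)=0$.

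We write $\mathbb P$ for probability over a fresh $z\sim P$, and $\Pr$ and $\mathbb E$ for probability and expectation over the series.

**Assumption.** There are $B,R>0$ such that $\|\boldsymbol x\|\le B$ almost surely, and every feasible regressor satisfies $B\|\boldsymbol w\|\le R$ and $|b|\le R$.

No moment of $y$ is required. In [1], it is assumed that $\|z\|\le B$ and $\|\boldsymbol w\|\le C$, and the proof uses $|b|\le B\sqrt{1+C^2}$, which every solution satisfies. That setting is covered by $R=2B\sqrt{1+C^2}$, and then no residual exceeds $R$.

## 3. GENERALIZATION PERFORMANCE ON TIME SERIES

In this section, we first bound the exceedance probability. We then examine how far the bounds can be improved. The letter $c$ denotes positive absolute constants.

### 3.1. Bounds on the Exceedance Probability

Our main result is the following (the proof is given in Appendix A).

**Theorem 1** *Let $\tau\ge1$ be an integer and $\delta\in(0,1)$. With probability at least $1-\delta-m^3\beta(\tau)$, the following holds simultaneously for all $\nu\in(0,1)$, all feasible $(\boldsymbol w,b)$ with $\alpha_{1-\nu}(\boldsymbol w,b)\le R$, and all $\theta\in[0,R]$:*
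$$\mathbb P\{f(\boldsymbol w,b;z)>\theta\}\le\nu+G(\theta-\phi_{1-\nu}(\boldsymbol w,b))\quad\text{if }\phi_{1-\nu}(\boldsymbol w,b)<\theta,\tag{4}$$
$$\mathbb P\{f(\boldsymbol w,b;z)>\theta\}\le\nu+G(\theta-\alpha_{1-\nu}(\boldsymbol w,b))\quad\text{if }\alpha_{1-\nu}(\boldsymbol w,b)<\theta,\tag{5}$$
$$\mathbb P\{f(\boldsymbol w,b;z)>\theta\}\ge\nu-G(\alpha_{1-\nu}(\boldsymbol w,b)-\theta)\quad\text{if }\alpha_{1-\nu}(\boldsymbol w,b)>\theta,\tag{6}$$
*where*
$$G(\gamma):=c\min\left\{\sqrt{\nu\xi}+\sqrt{\frac{K\,\Delta_\nu(\boldsymbol w,b)}{\gamma}}+K,\ \ \sqrt{\nu K_0}+K_0\right\},\tag{7}$$
$$\xi:=\frac\tau m\ln\frac{\mathrm em}\delta,\qquad K:=\frac{R^2}{\gamma^2}\,\xi\ln(\mathrm em),\qquad K_0:=\xi+\frac{\tau R^2\ln(\mathrm em)}{\gamma^2m}.$$

The second entry of the minimum is a bound of the familiar type [4, 12]. For $\tau=1$, it already recovers the order of [1, Theorem 4], whose error term is at least of order $\sqrt{K_0}$.

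The first entry is the new one. For a solution of (2), it reduces to $\sqrt{\nu\xi}+K$, so the term of order $m^{-1/2}$ involves neither the norm, nor the margin, nor the dimension. For example, fix $\nu$, let $\gamma=Rm^{-1/4}$, and let the series mix geometrically. Up to logarithms, $G$ is then of order $m^{-1/2}$, whereas [1] and [6] give $m^{-1/4}$ even for independent samples. The same rate holds for every regressor with $\Delta_\nu\le\gamma K$, which provides a stopping rule for a solver. For independent samples, [6] remains better by logarithmic factors when $R/\gamma$ is bounded or the regressor is far from optimal.

The proof compares the given tube with the solution of a smoothed, strongly convex version of (2), which is stable. Near-optimality forces the two tubes to exclude almost the same training samples, unless many samples lie near the boundary of the given tube. In that case the margin leaves enough slack to pay for the difference.

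On average over the training samples, the term of order $m^{-1/2}$ disappears, and so does the factor $m^3$ (the proof is given in Appendix B).

**Theorem 2** *Fix $\nu\in(0,1)$ and $\gamma\in(0,R]$. Let $(\boldsymbol w^*,b^*)$ be any measurable solution of (2), and suppose that its VaR $\alpha^*$ is at most $R$ almost surely. For every integer $\tau\ge1$, with $\kappa:=\tau R^2/(\gamma^2m)$,*
$$\mathbb E\,\mathbb P\{f(\boldsymbol w^*,b^*;z)>\alpha^*+\gamma\}\le\nu+c\left\{\kappa\ln\Big(\mathrm e+\frac1\kappa\Big)+\beta(\tau)\right\}.\tag{8}$$

By the definition of $\beta(\tau)$, a bound of the same form holds for the probability that the future sample $z_{m+\tau}$ leaves the widened tube. Thus (8) is a counterpart of the rate $\tau/m+\beta(\tau)$ of [16] that uses a margin instead of held-out samples. It also covers slow mixing: if $\beta(\tau)\le\tau^{-p}$, the excess over $\nu$ is of order $(R^2/(\gamma^2m))^{p/(p+1)}$ up to a logarithm.

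### 3.2. Sharpness of the Bounds

In the next two theorems, $B=R=1$, and $\Omega$ is $0$ on $\{\|\boldsymbol w\|\le1,\ b=0\}$ and $\infty$ elsewhere. Their proofs are given in Appendices C and D.

**Theorem 3** *Let $n,\tau_0$ be positive integers, $\gamma=1/(2\sqrt n)$ and $\kappa_0=n\tau_0/m$. Suppose that $\kappa_0\le\nu_0\le1/4$ and $0\le p_0\le\nu_0$. There is a stationary Markov chain with $\beta(\tau)\le\mathrm e^{-\tau/\tau_0}$ for which*
$$\mathbb E\sup\big[\mathbb P\{f(\boldsymbol w,0;z)>\gamma\}-\nu\big]^+\ge c\left(\sqrt{\frac{\nu_0\tau_0}m}+\sqrt{\kappa_0p_0}+\kappa_0\right).$$
*The supremum is over $\nu\in(0,2\nu_0]$ and feasible $\boldsymbol w$ with $\alpha_{1-\nu}(\boldsymbol w,0)=0$ and $\Delta_\nu(\boldsymbol w,0)\le2p_0\gamma$. It is taken to be zero if there is no such pair.*

For this chain, Theorem 1 applies with $\tau=\lceil\tau_0\ln(m^3/\delta)\rceil$. Hence all three terms in the first entry of (7) are necessary, up to logarithms.

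For independent samples, the counting bounds of [8, 9] need no margin. When at most $\nu m+n$ samples lie on or outside the tube, they give $\nu+n/m+O(m^{-1/2})$ at fixed confidence. The next theorem shows that this fails for time series.

**Theorem 4** *For all sufficiently large $m$ and all $2\le n\le m$, there are a bounded stationary series with $\beta(2)=0$ and a level $\nu\in[1/2,3/4]$ with the following property. With probability at least $c$, every solution $\boldsymbol w^*$ of (2), with VaR $\alpha^*$, has at most $\nu m+n$ training residuals greater than or equal to $\alpha^*$, and yet*
$$\mathbb P\{f(\boldsymbol w^*,0;z)>\alpha^*\}\ge\nu+c\sqrt{n/m}.$$

In particular, $R^2/\gamma^2$ cannot be replaced by the dimension in Theorem 1.

## 4. APPLICATION: INDEX TRACKING WITH DEPENDENT RETURNS

### 4.1. Background

Let $\boldsymbol x_i$ collect the returns of $n$ assets in period $i$, and let $y_i$ be the return of an index. The norm-constrained CVaR model of [1] chooses a portfolio $\boldsymbol\pi$ that minimizes $\phi_{1-\nu}(\boldsymbol\pi,0)$ subject to
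$$\boldsymbol\pi\ge\boldsymbol 0,\qquad\textstyle\sum_j\pi_j=1,\qquad\|\boldsymbol\pi\|\le C.$$
This is an instance of (2). The guarantee in [1, Corollary 5] assumes independent returns, while the experiments there use a regime-switching model and market data, with $\nu$ and $C$ tuned on the sample.

### 4.2. Guarantee for the Tracking Error

Theorem 1 accommodates both the dependence and the tuning.

**Corollary 5** *Suppose that $\|\boldsymbol x\|\le B$ and $\beta(\tau)\le A_0\mathrm e^{-\tau/\tau_0}$, with $A_0,\tau_0\ge1$. Fix $\theta>0$ and a finite set $\mathcal C\subset[n^{-1/2},1]$, and put $\Lambda=\ln(\mathrm eA_0|\mathcal C|m/\delta)$. With probability at least $1-\delta$, for all $C\in\mathcal C$ and $\nu\in(0,1)$, every optimal portfolio $\boldsymbol\pi$ whose VaR $\alpha$ is below $\theta$ satisfies*
$$\mathbb P\{|y-\langle\boldsymbol\pi,\boldsymbol x\rangle|>\theta\}\le\nu+c\left(\Lambda\sqrt{\frac{\nu\tau_0}m}+\frac{\Lambda^3\tau_0(BC+\theta)^2}{(\theta-\alpha)^2m}\right).$$

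To see this, apply Theorem 1 for each $C$ with $R=BC+\theta$, confidence parameter $\delta/(2|\mathcal C|)$, and $\tau=\lceil\tau_0\ln(2A_0|\mathcal C|m^3/\delta)\rceil$.

The mixing condition holds for a stationary regime-switching model whose regimes form a finite irreducible aperiodic Markov chain. If each asset return is at most $B_\infty$ in absolute value and $C\le1.5/\sqrt n$, the range used in [1], we may take $B=\sqrt nB_\infty$. Then $BC\le1.5B_\infty$, so the bound does not grow with the number of assets.

## 5. CONCLUSIONS

We extended the generalization bound of [1] to mixing time series and unbounded outputs, and showed that its square-root complexity term is governed by the optimization error. At a solution of $\nu$-SVR, the complexity enters only at order $1/m$. The bound is optimal up to logarithms, and under dependence the dimension cannot take the place of the margin.

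We did not optimize the constants, and the bounds take the mixing coefficients as given. Determining the exact logarithmic factors, and obtaining constants small enough for numerical risk certificates, remain open.

## A. PROOF OF THEOREM 1

We write $X\lesssim Y$ for $X\le cY$, and $\beta=\beta(\tau)$. Several ingredients are borrowed: convolution smoothing from quantile regression [18], stability through strong convexity [19], and the removal of a window of samples [14]. Lemma 8 is the PAC-Bayesian argument of [4, 12]. Lemma 10 adapts the moment method for private prediction [20], and the dyadic splitting of the sample in Section A.4 follows the idea of [21].

### A.1. Notation

Fix $\gamma\in(0,R]$, $L\ge1$, $\lambda\in(0,1/2]$, $\rho>0$ and $\nu'\in(0,1]$, to be chosen later. Put
$$k=R^2/\gamma^2,\quad\eta=\mathrm e^{-L},\quad h=\gamma/8,\quad\sigma=h/\sqrt{2L},\quad\mu=\rho\gamma/R^2.$$
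Let $\Phi$ be the standard normal distribution function, so that $\Phi(-h/\sigma)\le\eta$.

A sign $s\in\{1,-1\}$ indicates the side of the tube. For a function $g(z,s)$ and $I\subset M$, define
$$Q_ig=\sum_sg(z_i,s),\quad Qg=\int\sum_sg(z,s)\,dP(z),\quad\widehat Q=\frac1m\sum_{i\in M}Q_i,\quad\Gamma_I=\frac1m\sum_{i\in I}(Q_i-Q).$$
Each of $Q_i$, $Q$, $\widehat Q$ and $Q^I:=\widehat Q-\Gamma_I$ is a positive measure of mass 2. For an interval $J\subset M$, let $J^+$ be the set of indices in $M$ at distance less than $\tau$ from $J$. Put $N_j=\{j\}^+$, so $|N_j|\le2\tau$.

Let $\mathcal V$ be the set of vectors $v=(B\boldsymbol w,b,\alpha_v)$ with $(\boldsymbol w,b)$ feasible and $|\alpha_v|\le2R$, and write $\Omega(v)=\Omega(\boldsymbol w,b)$. On $\mathcal V$ we have $\|v\|^2\le6R^2$, and its diameter is at most $5R$. With $a=(s\boldsymbol x/B,s,1)$, so that $\|a\|^2\le3$, set
$$r_v=sy-\langle v,a\rangle=s(y-\langle\boldsymbol w,\boldsymbol x\rangle-b)-\alpha_v,\qquad\psi_v=\Phi(r_v/\sigma).$$

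For $p,q\in[0,1]$, let $d(p,q)=p(1-q)+q(1-p)$. This is the probability that independent Bernoulli variables with means $p$ and $q$ differ. It satisfies the triangle inequality, and it is at least $|p-q|$ and at least $\min\{q,1-q\}$.

### A.2. Auxiliary Tubes

Let $H$ be an antiderivative of $\Phi(\cdot/\sigma)$. It is convex and Lipschitz. For $I\subset M$, let $u^I$ be the unique minimizer over $\mathcal V$ of
$$\nu'\alpha_u+\Omega(u)+Q^I[H(r_u)-H(sy)]+\frac\mu2\|u\|^2,$$
and put $\psi^I=\psi_{u^I}$. These depend only on the samples outside $I$. The optimality condition for $u=u^I$ states that, for all $v'\in\mathcal V$,
$$\nu'(\alpha_{v'}-\alpha_u)+\Omega(v')-\Omega(u)+Q^I[\psi_u(r_{v'}-r_u)]+\mu\langle u,v'-u\rangle\ge0.\tag{9}$$

**Lemma 6** *Replacing $I$ by $I\cup N_j$ changes each of $\ln(\psi^I+\eta)$ and $\ln(1-\psi^I+\eta)$ by at most $768\,\tau kL/(m\rho)$, pointwise.*

*Proof.* Let $I'=I\cup N_j$, $u=u^I$ and $u'=u^{I'}$. Add the two conditions (9), each tested at the other minimizer. Since $(\psi_u-\psi_{u'})(r_u-r_{u'})\ge0$,
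$$\mu\|u-u'\|^2\le(Q^{I'}-Q^I)[\psi_{u'}(r_u-r_{u'})]\le\frac{8\tau}m\sqrt3\,\|u-u'\|.$$
Hence $|r_u-r_{u'}|\le24\tau/(m\mu)$.

For $|x|\le\sqrt{2L}$, the Mills ratio bound gives $\Phi'(x)/\Phi(x)\le1+|x|\le2\sqrt{2L}$. For other $x$, we have $\Phi'(x)\le\eta$. Therefore $r\mapsto\ln(\Phi(\pm r/\sigma)+\eta)$ is Lipschitz with constant $2\sqrt{2L}/\sigma=32L/\gamma$. Multiply the two bounds and use $\mu\gamma=\rho/k$. □

Now take $\nu\in(0,1)$, a feasible $(\boldsymbol w,b)$ with $\alpha:=\alpha_{1-\nu}(\boldsymbol w,b)\le R$, and a sign $\omega$. The upper bounds use $\omega=1$ and the lower bound uses $\omega=-1$. Put
$$v=(B\boldsymbol w,b,\alpha),\quad\Delta=\Delta_\nu(\boldsymbol w,b),\quad\chi=\Phi\Big(\frac{r_v-\omega\gamma/2}\sigma\Big),\quad S=\omega(\nu-\widehat Q\chi).$$
Note that $\chi=\psi_{v'}$ for $v'=v+(\boldsymbol0,0,\omega\gamma/2)\in\mathcal V$. The quantity $S$ is the slack left by the margin.

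For $\omega=1$, we have $\mathbf 1\{r_v>\gamma\}-\eta\le\chi\le\mathbf 1\{r_v>0\}+\eta$. For $\omega=-1$, we have $\mathbf 1\{r_v\ge0\}-\eta\le\chi\le\mathbf 1\{r_v>-\gamma\}+\eta$. The definition of the VaR gives $\widehat Q\mathbf 1\{r_v>0\}\le\nu\le\widehat Q\mathbf 1\{r_v\ge0\}$. Also, $Q\mathbf 1\{r_v>\omega\gamma\}=\mathbb P\{f>\alpha+\omega\gamma\}$ when $\alpha+\omega\gamma\ge0$. Under this last condition, therefore,
$$S\ge-2\eta,\qquad\omega\big(\mathbb P\{f>\alpha+\omega\gamma\}-\nu\big)\le\omega(Q-\widehat Q)\chi-S+2\eta.\tag{10}$$

The next lemma shows that the same slack controls the distance to every auxiliary tube.

**Lemma 7** *For $I\subset M$, let $e_I=2\rho+5\sqrt k\,(\|\Gamma_I(\psi^Ia)\|+|\nu-\nu'|)$. Then*
$$\widehat Q\,d(\chi,\psi^I)\le3S+16(\eta+\Delta/\gamma+e_I).$$

*Proof.* Write $u=u^I$, $\psi=\psi^I$ and $D=\widehat Qd(\chi,\psi)$. In (9), the last term is at most $\mu\|v'\|^2/4\le2\rho\gamma$. Replacing $\nu'$ by $\nu$ and $Q^I$ by $\widehat Q$ changes the left side by at most $4R|\nu-\nu'|+5R\|\Gamma_I(\psi a)\|$. Taking $v'=v+(\boldsymbol0,0,3\omega h/2)$ thus gives
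$$\nu(\alpha-\alpha_u)+\Omega(v)-\Omega(u)+\widehat Q[\psi(r_v-r_u)]-\tfrac32h\omega(\widehat Q\psi-\nu)\ge-\gamma e_I.$$

For any real $x$ and $\alpha'$, we have $[x-\alpha']^++[-x-\alpha']^+\ge[|x|-\alpha']^+$, with equality if $\alpha'\ge0$. Hence (1) and (3) imply
$$\nu\alpha+\Omega(v)+\widehat Qr_v^+\le\nu\alpha_u+\Omega(u)+\widehat Qr_u^++\Delta.$$
Combining the two displays,
$$\widehat Q[r_v^+-\psi r_v]+\tfrac32h\omega(\widehat Q\psi-\nu)\le\widehat Q[r_u^+-\psi r_u]+\Delta+\gamma e_I.\tag{11}$$

Consider the right side of (11). The function $x\Phi(-x/\sigma)$ decreases for $x\ge\sigma$, and $h\ge\sigma$. Thus
$$r_u^+-\psi r_u=|r_u|\Phi(-|r_u|/\sigma)\le h\min\{\psi,1-\psi\}+h\eta,$$
so $\widehat Q[r_u^+-\psi r_u]\le hD+2h\eta$.

For the left side, let $g=\chi(1-\psi)$ if $\omega=1$, and $g=\psi(1-\chi)$ if $\omega=-1$. In the first case $\chi\le\eta+r_v^+/(3h)$, and in the second $1-\chi\le\eta+[-r_v]^+/(3h)$. In both cases,
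$$r_v^+-\psi r_v=(1-\psi)r_v^++\psi[-r_v]^+\ge3h(g-\eta),$$
$$D=2\widehat Qg+\omega(\widehat Q\psi-\nu)+S.$$
So the left side of (11) is at least $\frac32h(D-S)-6h\eta$. Rearranging and using $\gamma=8h$ proves the claim. □

### A.3. Concentration Inequalities

Let $\mathcal G$ consist of the functions $\psi_u$ and $\psi_u(1-\psi_{u'})$ with $u,u'\in\mathcal V$, and put
$$W=\sup_{g\in\mathcal G}\big[|(\widehat Q-Q)g|-\lambda Qg\big]^+.$$
Let $\psi=\psi_u$, $\psi'=\psi_{u'}$ and $d=d(\psi,\psi')$. Since $\lambda\le1/2$ and $\psi-\psi'=\psi(1-\psi')-\psi'(1-\psi)$,
$$Q\psi\le2\widehat Q\psi+2W,\quad Qd\le2\widehat Qd+4W,\quad|(\widehat Q-Q)(\psi-\psi')|\le\lambda Qd+2W.\tag{12}$$
In the following lemmas, $t\ge1$.

**Lemma 8** *With probability at least $1-4\mathrm e^{-t}-m\beta$, we have $W\lesssim\tau(kL+t)/(\lambda m)$. Moreover, $\mathbb EW\lesssim\tau kL/(\lambda m)+\beta$.*

*Proof.* Berbee's coupling [22] provides $z_i^*\sim P$ that are independent within each residue class modulo $\tau$ and satisfy $\Pr\{z_i^*\ne z_i\}\le\beta$. Define $Q_i^*$ and $\widehat Q^*$ from these samples.

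For a fixed $g$ with values in $[0,1]$, the variable $Q_i^*g$ lies in $[0,2]$ and has variance at most $2Qg$. The inequality $\mathrm e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E\exp\{\tfrac\lambda2(\pm(Q_i^*-Q)g-\lambda Qg)\}\le1.$$
Independence within the classes and Jensen's inequality across them yield
$$\mathbb E\exp\Big\{\frac{\lambda m}{2\tau}\big(\pm(\widehat Q^*-Q)g-\lambda Qg\big)\Big\}\le1.\tag{13}$$

For $p\in\mathbb R^{n+2}$, let $\widetilde\psi_p=\Phi\big(r_p/(\sigma\sqrt{1-\|a\|^2/4})\big)$. Then $\psi_u$ is exactly the mean of $\widetilde\psi_p$ over $p\sim\mathcal N(u,\frac{\sigma^2}4\mathrm{Id})$. Likewise, $\psi_u(1-\psi_{u'})$ is the mean of $\widetilde\psi_p(1-\widetilde\psi_{p'})$ over two independent such vectors. The Kullback–Leibler divergence of these Gaussian laws from their centered versions is at most $24R^2/\sigma^2=3072kL$.

Average the exponential in (13) over the centered laws, and let $Z$ be the sum of these averages over both signs and both types of function. Then $\mathbb EZ\le4$. The Donsker–Varadhan inequality $\int F\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\ln\int\mathrm e^Fd\pi_0$ gives
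$$W\le\frac{2\tau}{\lambda m}\big(3072kL+[\ln Z]^+\big)+\frac2m\,|\{i\in M:z_i^*\ne z_i\}|.$$
Both claims follow, the first by Markov's inequality. □

We next record a decoupling fact (cf. [10]).

**(D)** Let $J$ be an interval, and let $I\subset J$ be a nonempty set of indices at mutual distance at least $\tau$. The law of $((z_i)_{i\in M\setminus J^+},(z_i)_{i\in I})$ is within total variation $3|I|\beta$ of the law under which the $z_i$, $i\in I$, are drawn from $P$ independently of each other and of the rest.

Indeed, separating the two outer parts and the $|I|$ samples, one at a time, costs at most $(|I|+1)\beta$. Rejoining the two outer parts costs at most $\beta$.

**Lemma 9** *Let $g$ be a vector-valued function with $\|g\|\le2$ that is determined by the samples outside $J^+$. With probability at least $1-2\tau\mathrm e^{-t}-3|J|\beta$,*
$$\|\Gamma_Jg\|\lesssim\frac1m\Big(\sqrt{|J|\,\tau t\,Q\|g\|^2}+\tau t\Big).$$

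*Proof.* We use Bernstein's inequality in Hilbert space [23]. If the $X_i$ are independent and centered, $\|X_i\|\le b_0$ and $\sum\mathbb E\|X_i\|^2\le V$, then $\|\sum X_i\|\le\sqrt{2Vt}+b_0t$ with probability at least $1-2\mathrm e^{-t}$.

For each residue class $I$ of $J$ modulo $\tau$, pass to the independent law in (D) and condition on the samples outside $J^+$. Apply the inequality to $X_i=(Q_i-Q)g$, with $b_0=8$ and $V=2|I|\,Q\|g\|^2$. Then sum over the classes using the Cauchy–Schwarz inequality. □

**Lemma 10** *Let $g_i$ and $g_i^{(j)}$, $i,j\in M$, be sample-dependent functions with values in $(0,2]$. Suppose that $g_i^{(j)}$ is determined by the samples outside $N_j$, and that $|\ln g_i^{(j)}-\ln g_i|\le\epsilon:=\lambda^2/(8t)$. Put $X=\frac1m\sum_iQ_ig_i$ and $Y=\frac1m\sum_iQg_i$. With probability at least $1-2\mathrm e^{-t}/\lambda-2m\beta$,*
$$|X-Y|\le4\lambda Y+\frac{256\,\tau t}{\lambda m}.$$

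*Proof.* Let $q=8\tau/(m\epsilon)$, and define
$$X^{(j)}=\frac1m\sum_{i\in M\setminus N_j}Q_ig_i^{(j)},\qquad Y^{(j)}=\frac1m\sum_{i\in M}Qg_i^{(j)}.$$
The indices in $N_j$ contribute at most $8\tau/m=\epsilon q$ to $X$. So $X^{(j)}+q$ is within a factor $\mathrm e^\epsilon$ of $X+q$. Likewise, $Y^{(j)}+q$ is within a factor $\mathrm e^\epsilon$ of $Y+q$.

Put $p=t/\lambda$ and
$$T=\frac{X+q}{Y+q},\qquad F=\min\{1,(\mathrm e^{-2\lambda}T)^p\},\qquad U=\frac F{Y+q}.$$
Define $U^{(j)}$ in the same way from $X^{(j)}$ and $Y^{(j)}$. It is at most $1/q$, it is within a factor $\mathrm e^{(2p+1)\epsilon}$ of $U$, and it is determined by the samples outside $N_j$. By (D),
$$\big|\mathbb E[U^{(j)}Q_jg_j^{(j)}]-\mathbb E[U^{(j)}Qg_j^{(j)}]\big|\le12\beta/q.$$
Passing between $(U,g_j)$ and $(U^{(j)},g_j^{(j)})$ costs a factor of at most $\mathrm e^{(2p+2)\epsilon}\le\mathrm e^{\lambda/2}$. Averaging over $j$, we obtain
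$$\mathbb E[XU]\le\mathrm e^\lambda(\mathbb E[YU]+12\beta/q).$$
Adding $q\mathbb EU\le\mathrm e^\lambda q\mathbb EU$ gives
$$\mathbb E[(\mathrm e^{-\lambda}T-1)F]\le12\beta/q.$$

The integrand is at least $\lambda$ when $T\ge\mathrm e^{2\lambda}$. It is negative only when $T<\mathrm e^\lambda$, and then it is at least $-\mathrm e^{-\lambda p}=-\mathrm e^{-t}$. Hence
$$\Pr\{T\ge\mathrm e^{2\lambda}\}\le(\mathrm e^{-t}+12\beta/q)/\lambda\le\mathrm e^{-t}/\lambda+m\beta.$$
Exchanging $X$ and $Y$ gives the same bound for $1/T$. Outside these two events, $|X-Y|=|T-1|(Y+q)\le4\lambda(Y+q)$. □

### A.4. Completion of the Proof

Since $K,K_0\ge\tau k/m$, the theorem is trivial, for large $c$, if $\tau>m$ or if $m$ is below an absolute constant. We exclude these cases. Set
$$L=\ln(\mathrm em),\qquad t=4\ln(\mathrm em/\delta),\qquad\rho=10^5K/\lambda^2.$$
Let the remaining parameters range over the grid
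$$\nu'\in\{1/m,\dots,1\},\qquad\gamma\in\{2^{-j}R:1\le4^j\le m\},\qquad\lambda\in\{2^{-j}:2\le2^j\le m\}.$$
We will use $\eta\le1/m\le\xi\le k\xi\le K\le\rho$ and $K_0\le2K$.

*Step 1: the good event.* Fix a grid point, so that $k=2^{l_0}$ for an integer $l_0$. Repeated halving of $M$ gives nested partitions $\mathcal J_0,\dots,\mathcal J_{l_0}$, where $\mathcal J_l$ consists of $2^l$ intervals of size at most $2^{1-l}m$. Let $J'$ denote the parent of $J$, and write $\psi_J=\psi^{J^+}$ and $\widehat\psi=\psi^\emptyset$. We apply:

- Lemma 8;
- Lemma 9, for each interval $J$, to $\psi_Ja$ and, if $J\ne M$, to $\psi_J-\psi_{J'}$;
- Lemma 10 to $g_i=(\widehat\psi+\eta)(1-\psi_J+\eta)$ and to $\bar g_i=(\psi_J+\eta)(1-\widehat\psi+\eta)$, where $J\in\mathcal J_{l_0}$ contains $i$.

In the last item, $g_i^{(j)}$ and $\bar g_i^{(j)}$ are obtained by adding $N_j$ to both index sets $\emptyset$ and $J^+$. All these functions are at most $(1+\eta)^2\le2$. Lemma 6 verifies the hypothesis, because $1536\,\tau kL/(m\rho)\le\lambda^2/(8t)$.

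The failure probability at one grid point is at most $16m^2\mathrm e^{-t}+11m(1+\log_2m)\beta$. There are at most $m(1+\log_2m)^2$ grid points. For $m$ above an absolute constant, the total is at most $\delta+m^3\beta$.

From now on, we assume that all these conclusions hold. In particular, $W\lesssim K_0/\lambda\lesssim\rho$. This event does not depend on $\nu$, $\boldsymbol w$, $b$ or $\omega$.

*Step 2: distances.* Take any $\nu,\boldsymbol w,b,\omega$ as in Section A.2, and any $\gamma,\lambda$ on the grid. Let $\nu'=\lceil\nu m\rceil/m$, and put
$$A=S^++\Delta/\gamma+\rho,\qquad D_J=Qd(\chi,\psi_J).$$
By Lemma 7, (12) and $\widehat Q\chi\le\nu+S^++2\eta$,
$$Qd(\chi,\widehat\psi)\lesssim A,\qquad Q\chi\lesssim\nu+A,\qquad Q\psi_J\le Q\chi+D_J.\tag{14}$$
For $J\in\mathcal J_l$, Lemma 9 and $|J^+\setminus J|\le2\tau$ give
$$\|\Gamma_{J^+}(\psi_Ja)\|\lesssim\sqrt{2^{-l}\xi(\nu+A+D_J)}+\xi.\tag{15}$$
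Lemma 7 and (12) then yield $D_J\lesssim A+\sqrt{2^{-l}k\xi(\nu+A+D_J)}$. Since $k\xi\le A$, solving for $D_J$ gives
$$D_J\lesssim A+\sqrt{2^{-l}k\xi\nu}.\tag{16}$$

*Step 3: telescoping.* We have the identity
$$\begin{aligned}(\widehat Q-Q)\chi={}&\Gamma_M\psi_M+\sum_{l=1}^{l_0}\sum_{J\in\mathcal J_l}\Gamma_J(\psi_J-\psi_{J'})\\&+\sum_{J\in\mathcal J_{l_0}}\Gamma_J(\widehat\psi-\psi_J)+(\widehat Q-Q)(\chi-\widehat\psi).\end{aligned}$$
Denote the four terms by $T_1,\dots,T_4$.

The term $T_1$ is the last coordinate of $\Gamma_M(\psi_Ma)$. By (16), $D_M\lesssim A+\nu$. So (15) gives $|T_1|\lesssim\sqrt{\xi\nu}+\sqrt{\xi A}+\xi$.

For $T_2$, note that $Q(\psi_J-\psi_{J'})^2\le Q|\psi_J-\psi_{J'}|\le D_J+D_{J'}$. Lemma 9 and (16) give
$$\begin{aligned}|T_2|&\lesssim\sum_{l=1}^{l_0}\Big(\sqrt{2^l\xi A}+\big(\xi\sqrt{2^lk}\sqrt{\xi\nu}\big)^{1/2}+2^l\xi\Big)\\&\lesssim\sqrt{k\xi A}+\big(k\xi\sqrt{\xi\nu}\big)^{1/2}+k\xi\ \lesssim\ \sqrt{k\xi A}+\sqrt{\xi\nu}+k\xi.\end{aligned}$$

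For $T_3$, use the identities
$$g_i-\bar g_i=(1+2\eta)(\widehat\psi-\psi_J),\qquad g_i+\bar g_i=d(\widehat\psi,\psi_J)+2\eta+2\eta^2.$$
For $J\in\mathcal J_{l_0}$, (14), (16) and the triangle inequality give $Qd(\widehat\psi,\psi_J)\lesssim A+\sqrt{\xi\nu}$. Lemma 10 therefore yields $|T_3|\lesssim\lambda A+\sqrt{\xi\nu}+\xi/\lambda$.

Finally, (12) and (14) give $|T_4|\lesssim\lambda A+K/\lambda$.

Now $\sqrt{k\xi A}\le\lambda A+K/\lambda$ and $\lambda\rho=10^5K/\lambda$. Hence, for an absolute constant $c_1\ge2$,
$$|(\widehat Q-Q)\chi|\le c_1\big(\lambda S^++\lambda\Delta/\gamma+K/\lambda+\sqrt{\xi\nu}\big).\tag{17}$$
Applying the definition of $W$ and (12) directly to $\chi$, and enlarging $c_1$ if necessary, we also have
$$|(\widehat Q-Q)\chi|\le c_1\big(\lambda S^++\lambda\nu+K_0/\lambda\big).\tag{18}$$

*Step 4: cancelling the slack.* If $\lambda\le1/c_1$, then $c_1\lambda S^+-S\le2\eta$. So $S$ disappears when (17) or (18) is inserted into (10).

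In (18), take the largest grid value $\lambda\le\min\{1/c_1,\sqrt{K_0/\nu}\}$. This gives the second entry of (7). If $\Delta\le\gamma$, take in (17) the largest grid value $\lambda\le\min\{1/c_1,\sqrt{K\gamma/\Delta}\}$, where the square root is infinite for $\Delta=0$. This gives the first entry. Both grid values exist for large $m$, since both square roots are at least $m^{-1/2}$. If $\Delta>\gamma$, the second entry is at most twice the first, so nothing more is needed.

We have proved
$$\omega\big(\mathbb P\{f>\alpha+\omega\gamma\}-\nu\big)\le G(\gamma)$$
for every $\gamma$ on the grid with $\alpha+\omega\gamma\ge0$.

Given $\theta\in[0,R]$ with $\theta\ne\alpha$, let $\omega$ be the sign of $\theta-\alpha$. Choose $\gamma=2^{-j}R$ with $\gamma\le|\theta-\alpha|<2\gamma$. If $4^j>m$, the claims are trivial. Otherwise, (5) and (6) follow from monotonicity in the threshold and $G(\gamma)\le4G(|\theta-\alpha|)$. Lastly, (4) follows from (5), because the VaR is at most the CVaR and $G$ is decreasing. □

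## B. PROOF OF THEOREM 2

We use Sections A.1–A.3 with $\nu'=\nu$, $\omega=1$, $(\boldsymbol w,b)=(\boldsymbol w^*,b^*)$, and
$$L=\ln(\mathrm e+1/\kappa),\qquad\rho=768\,\kappa L/\lambda.$$
Then $\eta\le\kappa$ and $\Delta=0$. Put $\widehat\psi=\psi^\emptyset$ and $d=d(\chi,\widehat\psi)$. Lemma 6 gives
$$|\psi^{N_j}-\widehat\psi|\le(\mathrm e^\lambda-1)\big(\min\{\widehat\psi,1-\widehat\psi\}+\eta\big)\le2\lambda(d+\eta).$$
By (D), $\mathbb E(Q-Q_j)\psi^{N_j}\le6\beta$. Averaging over $j$,
$$\mathbb E(Q-\widehat Q)\widehat\psi\le6\beta+2\lambda\,\mathbb E(Q+\widehat Q)(d+\eta).$$

Lemma 7 gives $\widehat Qd\le3S+16\eta+32\rho$. Together with (12), this shows that
$$\mathbb E(Q-\widehat Q)\chi\le c_2\big(\lambda\mathbb ES^++\lambda\rho+\eta+\mathbb EW+\beta\big)$$
for an absolute constant $c_2\ge2$. Choose $\lambda=1/c_2$ and take expectations in (10). The slack cancels up to $2\eta$, and $\mathbb EW\lesssim\kappa L+\beta$ by Lemma 8. This proves (8). □

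## C. PROOF OF THEOREM 3

We use orthogonal inputs, as is usual for margin lower bounds [5]. Let $p=\max\{p_0,\kappa_0\}$. The distribution $P$ has mass $\nu_0$ at $(\boldsymbol0,1)$, mass $p/n$ at $(\boldsymbol e_j,0)$ for each standard basis vector $\boldsymbol e_j$, and the remaining mass at $(\boldsymbol0,0)$. At each step, the chain draws a fresh sample from $P$ with probability $1/\tau_0$, and otherwise repeats the previous sample. Thus $\beta(\tau)\le(1-1/\tau_0)^\tau$.

We first bound the fluctuation of the empirical frequency $\widehat q$ of an atom of mass $q\in[\tau_0/m,1/4]$. The fresh draws cut $M$ into runs of lengths $n_l$, and
$$X:=m(\widehat q-q)=\sum_ln_l(B_l-q),$$
where the $B_l$ are independent Bernoulli variables with mean $q$, independent of the runs. We have
$$\mathbb EX^2=q(1-q)\sum_{i,j\in M}(1-1/\tau_0)^{|i-j|}\gtrsim qm\tau_0.$$
The length of the run containing a given index has second and third moments $\lesssim\tau_0^2$ and $\lesssim\tau_0^3$. Therefore
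$$\mathbb EX^4\le3q^2\,\mathbb E\Big(\sum_ln_l^2\Big)^2+q\,\mathbb E\sum_ln_l^4\lesssim(qm\tau_0)^2+qm\tau_0^3\lesssim(qm\tau_0)^2.$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. Since $X$ is centered,
$$\mathbb E[q-\widehat q]^+\gtrsim\sqrt{q\tau_0/m}.\tag{19}$$

Let $\widehat q_0$ and $\widehat q_j$ be the frequencies of $(\boldsymbol0,1)$ and $(\boldsymbol e_j,0)$. Put $\mathcal T=\{j\ge1:\widehat q_j=0\}$ if $p_0\le\kappa_0$, and $\mathcal T=\{j\ge1:\widehat q_j<p/n\}$ otherwise. Take $\boldsymbol w=n^{-1/2}\sum_{j\in\mathcal T}\boldsymbol e_j$.

The zero vector minimizes every residual, so (1) gives, for every $\nu$,
$$\Delta_\nu(\boldsymbol w,0)\le2\gamma\sum_{j\in\mathcal T}\widehat q_j\le2p_0\gamma.$$
The VaR of $\boldsymbol w$ is zero for $\nu\ge\widehat\nu:=\widehat q_0+\sum_{j\in\mathcal T}\widehat q_j$. Also, $\mathbb P\{f>\gamma\}=\nu_0+|\mathcal T|p/n\le2\nu_0$. Letting $\nu$ decrease to $\widehat\nu$ shows that the supremum in the theorem is at least
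$$[\nu_0-\widehat q_0+Y]^+,\qquad Y:=\sum_{j\in\mathcal T}(p/n-\widehat q_j)\ge0.$$
The expectation of this quantity is at least $\max\{\mathbb E[\nu_0-\widehat q_0]^+,\mathbb EY\}$.

By (19), the first entry is $\gtrsim\sqrt{\nu_0\tau_0/m}$. If $p_0>\kappa_0$, (19) also gives $\mathbb EY\gtrsim\sqrt{\kappa_0p_0}\ge\kappa_0$. If $p_0\le\kappa_0$, each $j$ belongs to $\mathcal T$ with probability $(1-\tau_0/m)(1-1/m)^{m-1}\ge1/4$. In that case $\mathbb EY\ge\kappa_0/4\ge\sqrt{\kappa_0p_0}/4$. □

## D. PROOF OF THEOREM 4

Let $\zeta_i$, $i\in\mathbb Z$, be independent and uniform on the unit sphere of $\mathbb R^n$. Independent fair coins assign type 1 or type 2 to each index. For $\epsilon\in(0,1/2]$, set
$$z_i=(\zeta_i,4)\ \text{ for type 1},\qquad z_i=(\epsilon\zeta_{i-1},1)\ \text{ for type 2}.$$
This series is stationary and has $\beta(2)=0$. Let $V$ be the sum of $\zeta_i$ over the indices of type 1 in $M$, and put
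$$\mathcal T=\{i\in M\text{ of type 2}:\langle\zeta_{i-1},V\rangle>0\},\qquad Z=|\mathcal T|/m-1/4.$$
These quantities do not depend on $\epsilon$.

We begin by bounding $\mathbb EZ$ from below. Condition on $i$ having type 2. If $i=1$, or if $i-1$ has type 2, then $\zeta_{i-1}$ is independent of $V$. In this case, $i\in\mathcal T$ with probability at least $(1-2^{2-m})/2$.

Otherwise, $V=\zeta_{i-1}+V'$, where $V'$ is independent of $\zeta_{i-1}$. By symmetry, $i\in\mathcal T$ with probability
$$\tfrac12+\tfrac12\Pr\{|\langle\zeta_{i-1},V'\rangle|<1\}.$$
Since $\mathbb E\|V'\|^2\le m$, we have $\|V'\|\le2\sqrt m$ with probability at least $3/4$. A coordinate of $\zeta_{i-1}$ has density $\gtrsim\sqrt n$ on $[-1/(2\sqrt n),1/(2\sqrt n)]$. Hence the displayed probability is at least $\frac12+c\sqrt{n/m}$. For large $m$, it follows that $\mathbb EZ\ge2c_3\sqrt{n/m}$ for an absolute constant $c_3\in(0,1/4]$.

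Next, $Z^+$ is at most the largest deviation between the empirical and true probabilities of the sets $\{y=1,\langle\boldsymbol x,\boldsymbol u\rangle>0\}$, $\boldsymbol u\in\mathbb R^n$. This class has VC dimension at most $n$. For $N$ independent samples, the largest deviation over such a class has second moment $\lesssim n/N$ [24]. Treating even and odd indices separately gives $\mathbb E(Z^+)^2\lesssim n/m$. By the Paley–Zygmund inequality, the event
$$\mathcal E=\{Z\ge c_3\sqrt{n/m}\}$$
has probability at least a positive absolute constant.

Set $\nu=3/4-c_3\sqrt{n/m}$. On $\mathcal E$, we have $|\mathcal T|\ge(1-\nu)m$ and $V\ne\boldsymbol0$, and at most $\nu m$ samples have type 1. For every feasible $\boldsymbol w$, the residuals of type 1 are at least 3, and those of type 2 are within $\epsilon$ of 1. Thus $m\nu\phi_{1-\nu}(\boldsymbol w,0)$ is within $m\epsilon$ of a constant minus $\langle\boldsymbol w,V\rangle$. Every solution consequently satisfies $\langle\boldsymbol w^*,V\rangle\ge\|V\|-2m\epsilon$, and hence
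$$\big\|\boldsymbol w^*-V/\|V\|\big\|^2\le4m\epsilon/\|V\|.$$

So if $\epsilon$ is below a positive threshold determined by the coins and the $\zeta_i$, every solution has $\langle\boldsymbol w^*,\zeta_{i-1}\rangle>0$ for all $i\in\mathcal T$. Fix a deterministic $\epsilon$ for which this holds on a subset of $\mathcal E$ of probability at least $\Pr(\mathcal E)/2$. On this subset, $\boldsymbol w^*\ne\boldsymbol0$ and at least $(1-\nu)m$ residuals are below 1. Therefore $\alpha^*<1$, and
$$\mathbb P\{f>\alpha^*\}\ge\mathbb P\{f\ge1\}=3/4=\nu+c_3\sqrt{n/m}.$$

Finally, at most $\nu m$ residuals exceed $\alpha^*$. Those equal to $\alpha^*$ have type 2, and their vectors $\zeta_{i-1}$ lie on a common affine hyperplane. Almost surely, no hyperplane contains more than $n$ of these vectors. □
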